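# How Many Occasions per Subject? Identification of Multiple-Subject Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies that collect intensive longitudinal data often compensate for short series by recruiting more subjects. We determine how far this can go when every subject follows a stationary Gaussian VAR($p$) in $d$ variables, with their own transition matrices and innovation covariance. The distribution of these parameters across subjects is identified from $(p+1)d+2p$ occasions, and not from $(p+1)d-2\sqrt{pd}$. To first order, this is the length needed to fit a single subject alone. If each subject has at most $s$ nonzero paths and $p$ is fixed, the length needed to identify the common effects of the multi-VAR model is of order $\min(s,d)$. For shorter series, no number of subjects need reveal even the sign of a path that 99% of them share exactly. Above the thresholds, common effects can be estimated consistently while the series length stays fixed.

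## 1 Introduction

Intensive longitudinal data (ILD) often contain about as many variables as measurement occasions. A subject's own series is then too short to support a vector autoregressive (VAR) model, and researchers look to the other subjects for help. Two questions follow. First, when subjects differ in unknown ways, how short can the series be before additional subjects stop compensating? Second, when can such data reveal which dynamics are common to the group? Both are questions of identification, since they concern what would remain unknown with infinitely many subjects.

### 1.1 Common Effects in Multiple-Subject VAR Models

The multi-VAR model of Fisher, Kim, Fredrickson and Pipiras (2022) writes each subject's transition matrices as a common part plus a unique part. As in Gross and Tibshirani (2016) and Ollier and Viallon (2017), the penalty makes the common part a shrunken median across subjects. Fisher et al. bound the error in the individual matrices and leave consistency for the common part open.

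Kim, Fisher and Pipiras (2025) obtain rates and tests for common paths. Fan, Zhang, Li and Wang (2026) show that agreement among a strict majority identifies the decomposition once the individual matrices are given, and they also obtain rates. These guarantees use series long enough to estimate each subject's own effects. They do not say whether that length is necessary.

For multilevel models, the trade between subjects and occasions has been studied by simulation under parametric random effects (Schultzberg and Muthén, 2018; Hecht and Zitzmann, 2021).

### 1.2 Identification in Short Panels

The closest nonparametric results concern a scalar outcome. Song, Lee and Ng (2026) identify the joint distribution of the mean, variance and persistence of a Gaussian AR(1) from three occasions, and also treat ARMA(1,1) errors. Pesaran and Yang (2024) identify the $k$th moment of an autoregressive coefficient from $k+3$ occasions. Tang and Yu (2026) and Botosaru and Powell (2026) study other random-coefficient panels of fixed length. For finite mixtures, Vandermeulen and Scott (2019) express the number of replicates needed in terms of the number of components. We know of no corresponding result for multivariate dynamics with unrestricted heterogeneity.

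### 1.3 Foundations of the Present Approach

Several of our tools are classical. Mixtures of exponential families are identified through Laplace transforms (Barndorff-Nielsen, 1965). Counting derivatives to produce an annihilating differential operator is standard for holonomic systems (Zeilberger, 1990). We also use the Cayley operator on symmetric matrices (Gårding, 1947) and an averaging argument of Hunt–Stein type. Spectral analysis has long treated neighboring frequencies as approximate replicates (Brillinger, 1981). We show that in a population of finite-order models they yield exact replicates from series of fixed length.

We make four contributions. First, we find the number of occasions needed to identify an unrestricted population of VAR models, with the sharp leading constant. Second, we show that under sparsity a number of occasions independent of $d$ suffices, with no restriction on the innovation covariances. Third, we show that the order of this number cannot be improved, even for one path shared by almost everyone. Finally, we draw the consequences for estimation and for individual forecasts. Proofs are in the Appendix.

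## 2 Identifying Vector Autoregressive Models

Each subject follows a stationary process in $\mathbb R^d$,

$$
X_t=\Phi_1X_{t-1}+\dots+\Phi_pX_{t-p}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d.}\ \mathcal N(0,\Sigma). \tag{1}
$$

Write $B=(\Phi_1,\dots,\Phi_p)$ and call its entries *paths*. Let $\Theta$ be the set of $\theta=(B,\Sigma)$ for which $\Sigma$ is positive definite and $\Psi(z)=I-\sum_l\Phi_lz^l$ is invertible on $|z|\le1$. It is open in $\mathbb R^D$, where

$$
D=pd^2+d(d+1)/2.
$$

A *population* is a probability measure $G$ on $\Theta$. Each of $K$ independent subjects draws $\theta$ from $G$ and is observed at occasions $1,\dots,T$. Let $P_G^T$ be the law of one subject's data.

A feature of $G$ is *identified from $T$ occasions* within a class if it is the same for any two populations in the class that have the same $P_G^T$. Identification from $T$ occasions implies identification from any larger number.

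### 2.1 Identification of Unrestricted VAR Models

Let $T^*(d,p)$ be the smallest $T$ from which $G$ is identified among all populations.

**Theorem 1.** *For all $d,p\ge1$,*

$$
pd+\max\Big\{\frac{d+1}{2},\ (\sqrt d-\sqrt p)_+^2\Big\}\ \le\ T^*(d,p)\ \le\ (p+1)d+2p. \tag{2}
$$

*If $T$ is below the left side, then every population with a density bounded away from zero on some open set has the same $P_G^T$ as another population.*

The upper bound needs no moment, smoothness or compactness condition on $G$.

For fixed $p$, Theorem 1 gives $T^*\sim(p+1)d$. Comparing the $Td$ observations with the $D$ parameters would suggest $(p+\tfrac12)d$, which is too small. The right comparison is with one subject's least-squares fit, whose residual covariance becomes nonsingular at $T=(p+1)d+p$. Infinitely many subjects save at most $2\sqrt{pd}$ of those occasions when $d\ge p$.

The last sentence of the theorem shows that the failure is not confined to unusual populations. A parametric random-effects model for $\theta$ may be identified from shorter series. Its distributional assumption is then selecting among populations that the data cannot distinguish.

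### 2.2 Identification of Sparse VAR Models

Call a variable *active* for a subject if it is the outcome or the predictor of a nonzero path. Let $\Theta_n\subset\Theta$ contain the parameters with at most $n$ active variables, where $1\le n\le d$. A subject with at most $s$ nonzero paths has at most $2s$ active variables.

The active set is unknown and may differ across subjects. The $d\times d$ matrix $\Sigma$ may be dense and may depend on $B$ in any way.

**Theorem 2.** *Among populations on $\Theta_n$, the distribution of $B$ is identified if*

$$
T\ge(6p+8)n+8p+15, \tag{3}
$$

*whatever the dimension $d$. It is not identified if $T<pn$, even when $\Sigma=I$ for every subject.*

Theorem 2 does not follow by applying Theorem 1 to subsets of the variables. A given subset omits active variables for some subjects, and for them its law need not be a VAR of any finite order. The proof must first separate these subjects from the rest.

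### 2.3 Identification of Common Effects

With equal penalty ratios $r$, the multi-VAR common effect for path $j$ minimizes $|a|+r\sum_{k=1}^K|B_{k,j}-a|$. If $Kr\to c\in(1,\infty]$, its population version is

$$
\mu_j^*(G)=\operatorname*{argmin}_{a\in\mathbb R}\Big\{\frac{|a|}{c}+\int\big(|B_j-a|-|B_j|\big)\,dG\Big\}. \tag{4}
$$

The case $c=\infty$ is the median. If more than a fraction $(1+1/c)/2$ of subjects share one value of $B_j$, that value is the unique minimizer.

One might expect a single, widely shared path to need far fewer occasions than the whole distribution. It does not.

**Theorem 3.** *Let $T\ge1$, $d\ge T+2$, $\alpha\in(1/2,1)$ and $\mu>0$. There are compactly supported populations $G_+$ and $G_-$, in which every subject has at most $T+1$ nonzero paths, such that*

$$
P^T_{G_+}=P^T_{G_-},\qquad G_+\{(\Phi_1)_{12}=\mu\}\ge\alpha,\qquad G_-\{(\Phi_1)_{12}=-\mu\}\ge\alpha .
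$$

*If $d\ge2+T/(1-\alpha)$, one can also arrange that each other path is zero with probability at least $\alpha$.*

The last statement gives two multi-VAR models with sparse unique effects and an overwhelming majority at every entry. Their common effects have opposite signs, and their data have the same law for every $K$. No estimator can therefore be consistent for both.

**Corollary 1.** *Fix $c\in(1,\infty]$. Among populations with at most $s\ge1$ nonzero paths per subject, the smallest number $T^*_{\rm com}$ of occasions that identifies all common effects (4) satisfies*

$$
\min(s,d-1)\ \le\ T^*_{\rm com}\ \le\ \min\{(12p+16)s+8p+15,\ (p+1)d+2p\}.
$$

This follows from Theorems 1–3, with $\alpha>(1+1/c)/2$ in Theorem 3.

The restriction $\alpha<1$ is essential. Suppose $G$ has compact support and every subject has $(\Phi_1)_{12}=\mu$. The conditional mean of $X_{1,p+1}$ given $(X_1,\dots,X_p)$ is then continuous, and it equals $\mu$ at $(0,\dots,0,e_2)$. So a path known to be shared by everyone is identified from $p+1$ occasions. Allowing an arbitrarily small minority to differ raises the requirement to order $\min(s,d)$.

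## 3 Estimation and Forecasting

Suppose $G$ is supported on a known compact set $\Theta_0$. Following Wolfowitz (1957), let $\widehat G_K$ minimize, over populations $H$ on $\Theta_0$, the bounded Lipschitz distance between $P_H^T$ and the empirical law of the $K$ series.

For a horizon $h$, write

$$
F_G(x)=\mathbb E_G[X_{T+h}\mid (X_1,\dots,X_T)=x].
$$

This is the best individual forecast available to someone who knows the population.

**Corollary 2.** *Fix $T$ and let $K\to\infty$. The following hold almost surely.*

1. *If $T\ge(p+1)d+2p$, then $\widehat G_K\to G$ weakly and $\int\|F_{\widehat G_K}-F_G\|^2\,dP_G^T\to0$ at every horizon.*
2. *If $\Theta_0\subset\Theta_n$ and (3) holds, the estimated distribution of $B$ converges weakly to the true one.*
3. *In either case, $\mu_j^*(\widehat G_K)\to\mu_j^*(G)$ whenever the latter is unique.*

Conversely, if $T<T^*$, there are populations that agree on $T$ occasions and differ on $T^*$. They imply different predictive distributions for a subject's next $T^*-T$ occasions. Thus $T^*$ is also the shortest length from which all individual predictive distributions are identified.

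## 4 An Illustrative Example

Fisher et al. (2022) consider $p=1$, $d\in\{10,20,30\}$ and $T\in\{30,50,100\}$ as typical ILD designs. For unrestricted populations, Theorem 1 decides all nine combinations.

| Variables | Bounds on $T^*$ | $T=30$ | $T=50$ | $T=100$ |
|---|---|---|---|---|
| 10 | 16–22 | identified | identified | identified |
| 20 | 33–42 | not identified | identified | identified |
| 30 | 51–62 | not identified | not identified | identified |

Their empirical study, with 20 emotion items and 77 training days, is above the threshold. With 30 items, a 50-day diary study cannot determine the distribution of individual dynamics without further assumptions, however many people take part.

## 5 Discussion

Additional subjects cannot replace a minimum number of occasions. Without restrictions, that minimum is asymptotically the length needed to fit one subject. Under sparsity it is proportional to the number of paths, up to the dimension. The same order is needed to identify the multi-VAR common effects alone.

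Several questions remain. First, the bounds in (2) differ by order $\sqrt d$ for fixed $p$, and we do not determine the constant in Theorem 2 or Corollary 1.

Second, sparsity here counts paths in the whole system, as in Fisher et al. (2022). If each equation has few paths but all variables are active, Theorem 3 still gives a lower bound, while our only upper bound grows with $d$.

Third, the positive results use Gaussianity and stationarity. The negative results carry over to any larger model.

Finally, identification does not say how many subjects are needed. Corollary 2 gives no rate. Theorem 3 reaches an arbitrary $\mu$ by rescaling a variable, and gives no lower bound on the standardized size of the ambiguous path.

## 6 Appendix

**Preliminaries.** We use two standard facts.

- (F1) A positive measure whose Laplace transform is finite on a nonempty open set is determined by the transform's values there.
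- (F2) Let $g$ and $h$ be continuous maps from a $\sigma$-compact metric space to metric spaces. If $h$ is constant on the fibers of $g$, then $h$ is a Borel function of $g$.

Extend $x=(x_1,\dots,x_T)$ by zeros to all integer times, and put $w_t=(x_t',\dots,x_{t-p}')'$. Let $\mathcal A$ be the $D$-dimensional space of arrays $(A_h)_{|h|\le p}$ of real $d\times d$ matrices with $A_{-h}=A_h'$. Define $R(x)$ in the dual of $\mathcal A$ by

$$
\langle A,R(x)\rangle=\sum_{t,h}x_t'A_hx_{t-h}.
$$

For a symmetric matrix $M$ with $d\times d$ blocks $M_{ll'}$, $0\le l,l'\le p$, put $A(M)_h=\sum_lM_{l,l+h}$. Then

$$
\sum_{t=p+1}^Tw_t'Mw_t=\langle A(M),R(x)\rangle-Q_M(b,\tilde b). \tag{5}
$$

Here $b$ and $\tilde b$ are the first and last $p$ observations. The quadratic form $Q_M$ collects the terms $w_t'Mw_t$ with $t\le p$ or $t>T$.

Let $M_\theta=(I,-B)'\Sigma^{-1}(I,-B)$, and let $\Gamma_\theta$ be the covariance of the first $p$ observations. For $T\ge p$, one subject's density is

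$$
p_\theta(x)=c_\theta\exp\Big\{-\tfrac12b'\Gamma_\theta^{-1}b-\tfrac12\sum_{t=p+1}^Tw_t'M_\theta w_t\Big\}. \tag{6}
$$

The spectral density $S_\theta(\omega)=\sum_h\operatorname{cov}(X_{t+h},X_t)e^{-ih\omega}$ determines $\theta$. With $z=e^{-i\omega}$,

$$
S_\theta(\omega)^{-1}=\Psi(1/z)'\Sigma^{-1}\Psi(z)=\sum_{|h|\le p}A(M_\theta)_hz^h.
$$

Hence $A(M_\theta)$ determines $\theta$. A nonzero real polynomial of degree at most $2p$ cannot vanish at $p+1$ conjugate pairs, which gives a third fact.

- (F3) The values of $S_\theta$ at $p+1$ distinct frequencies in $(0,\pi)$ determine $\theta$.

**Sufficiency in Theorem 1.** Take $T=(p+1)d+2p$. Let $\mathcal Z$ be the subspace where $b=\tilde b=0$. Define $x^0\in\mathcal Z$ by $x^0_{j(p+1)}=e_j$ for $j=1,\dots,d$, with all other observations zero.

*Step 1: mixture densities are continuous near $x^0$.* At $x^0$, the vectors $w_t$ with $p<t\le T-p$ form the standard basis of $\mathbb R^{(p+1)d}$. So $\sum_{t=p+1}^Tw_tw_t'\succeq I/2$ on a neighborhood of $x^0$ in $\mathbb R^{Td}$.

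The conditional covariance of each $X_t$ given the preceding observations dominates $\Sigma$. Hence $c_\theta\le(\det\Sigma)^{-T/2}\le(\operatorname{tr}M_\theta)^{Td/2}$. On that neighborhood,

$$
p_\theta(x)\le(\operatorname{tr}M_\theta)^{Td/2}\exp(-\operatorname{tr}M_\theta/4),
$$

which is bounded uniformly in $\theta$. By dominated convergence every mixture density is continuous there. Its values on $\mathcal Z$ near $x^0$ are therefore determined by $P_G^T$.

*Step 2: the restriction of $R$ to $\mathcal Z$ is a submersion at $x^0$.* Suppose $A\in\mathcal A$ annihilates the range of its derivative. Then

$$
\sum_hA_hx^0_{t-h}=0,\qquad p<t\le T-p.
$$

Taking $t=j(p+1)$ gives $A_0=0$. Taking $t=j(p+1)+l$ with $1\le l\le p$ gives $A_le_j+A_{p+1-l}'e_{j+1}=0$, where $e_{d+1}=0$. In entries,

$$
(A_l)_{id}=0,\qquad (A_l)_{ij}=-(A_{p+1-l})_{j+1,i}\quad(j<d).
$$

The second relation raises the sum of the two indices by one. Repeating it must eventually reach an entry in column $d$, which is zero. Thus $A=0$.

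*Step 3: inversion.* On $\mathcal Z$, (5) and (6) give

$$
\int p_\theta(x)\,dG=\int e^{-\langle A(M_\theta),R(x)\rangle/2}c_\theta\,dG.
$$

By Steps 1 and 2, this Laplace transform is finite and known on an open set. By (F1), it determines the image of $c_\theta\,dG$ under the continuous injection $\theta\mapsto A(M_\theta)$. Since $c_\theta>0$, it determines $G$. ∎

**Necessity in Theorem 1.** We first turn a dimension count into exact nonidentification.

**Lemma 1.** *Let $O\subset\mathbb R^{D_0}$ be open and nonempty. For $\theta\in O$, let $p_\theta=\exp(q_\theta\circ\tau)$ be probability densities, where $q_\theta$ is a polynomial of degree at most two with coefficients smooth in $\theta$. Suppose $\tau$ is a polynomial map whose Jacobian has maximal rank $\kappa<D_0$. Then some nonzero $g\in C_c^\infty(O)$ satisfies $\int p_\theta(x)g(\theta)\,d\theta=0$ for all $x$.*

*Proof.* The Zariski closure of the image of $\tau$ has dimension $\kappa$. The affine Hilbert function of a variety of dimension $\kappa$ is eventually a polynomial of degree $\kappa$ (Cox, Little and O'Shea, 2015, Chapter 9). Hence the space $\mathcal V_k=\{P\circ\tau:\deg P\le2k\}$ has dimension $O(k^\kappa)$.

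The $\binom{k+D_0}{D_0}$ functions $\partial_\theta^\beta p_\theta/p_\theta$ with $|\beta|\le k$ all belong to $\mathcal V_k$. For large $k$ they are linearly dependent at every $\theta$.

Their coordinate matrix in a fixed basis of $\mathcal V_k$ is smooth in $\theta$. Near a point of maximal rank it has a smooth nonzero null vector $(a_\beta(\theta))$. There the nonzero operator $\mathcal L=\sum_\beta a_\beta\partial_\theta^\beta$ annihilates $p_\theta(x)$ for every $x$. Choose a test function $\psi$ supported in that neighborhood with $g=\mathcal L^*\psi\ne0$, and integrate by parts. ∎

Integrating over $x$ shows that $\int g=0$. If $G$ has a density bounded below on $O$, adding a small multiple of $g$ gives a different population with the same data law. It remains to find a suitable $\tau$ whenever $T$ is below the left side of (2).

If $T<pd+(d+1)/2$, then $Td<D$ and $\tau(x)=x$ works.

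Otherwise,

$$
pd+(d+1)/2\le T<pd+(\sqrt d-\sqrt p)_+^2.
$$

This forces $p<d/2$, so $T\ge pd+p$. It also gives

$$
m:=(p+1)d-(T-p)>2\sqrt{pd}.
$$

Take $\tau(x)=(R(x),b,\tilde b)\in\mathbb R^{D+2pd}$. By (5) and (6), the density has the form required in Lemma 1. We bound the rank of the Jacobian of $\tau$.

For $x$ in a dense open set, the lag vectors $(x_{t-1}',\dots,x_{t-p}')'$ with $p<t\le T$ span $\mathbb R^{pd}$. Indeed, this is a Zariski-open condition, and it holds when $x_{jp}=e_j$ for $j\le d$ and all other observations vanish. Fix such an $x$.

Choose a matrix $N=(N_0,\dots,N_p)$, with $m\times d$ blocks and $m$ independent rows, such that $Nw_t=0$ for $p<t\le T$. By the spanning property, $N_0$ has rank $m$.

For a symmetric $m\times m$ matrix $C$, set $M=N'CN$. The left side of (5) has zero gradient at $x$. So the differential of the right side, regarded as a function of $\tau$, annihilates the range of the Jacobian of $\tau$. This covector is linear in $C$, and its $R$-component is $A(M)$.

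With $N(z)=\sum_lN_lz^l$, we have

$$
\sum_hA(M)_hz^h=N(1/z)'CN(z).
$$

The matrix $N(z)$ has rank $m$ for all but finitely many $z$. Hence $A(M)=0$ implies $C=0$, and we have found $m(m+1)/2$ independent annihilating covectors. The rank is therefore at most

$$
D+2pd-m(m+1)/2<D.
$$

This bound holds on a dense set, and so holds everywhere. Lemma 1 completes the proof. ∎

**Replicates in the frequency domain.** The main step toward Theorem 2 is the following.

**Lemma 2.** *Among populations on $\Theta_n$, let $T\ge4qk+2pn-1$. For every real $k\times d$ matrix $V$ and all $\omega_1,\dots,\omega_q\in(0,\pi)$, the joint distribution of the matrices $VS_\theta(\omega_j)V'$ is identified.*

*Proof.* Put $J=2qk-1$ and $H=J+2pn$. For a polynomial $f(z)=\sum_{l=0}^Jf_lz^l$ with $f_l\in\mathbb R^k$, consider the scalar series

$$
y_t=\sum_{l=0}^Jf_l'VX_{t-l}.
$$

At least $H+1$ consecutive values are observed; relabel them $y_0,\dots,y_H$. Let $\gamma_h(\theta)$ be the autocovariances of $y$.

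*Step 1: the law of $(\gamma_0,\dots,\gamma_H)$ is identified.* For $a\in\mathbb R^{H+1}$,

$$
\mathbb E\,e^{i\sum_ta_ty_t}=\int\exp\Big\{-\sum_{h=0}^Hr_h(a)\gamma_h\Big\}\,dG,
$$

where $r_0(a)=\tfrac12\sum_ta_t^2$ and $r_h(a)=\sum_ta_ta_{t+h}$ for $h\ge1$. The Jacobian of $r$ at $(1,0,\dots,0)$ is the identity, so (F1) applies.

*Step 2: these lags determine the spectrum of $y$.* For $h\ge1$, the rows of $\operatorname{cov}(X_{t+h},X_t)$ that belong to inactive variables vanish. The active variables form a VAR($p$) on their own, with a companion matrix of size at most $pn$. By the Cayley–Hamilton theorem, the sequence $\operatorname{cov}(X_{t+h},X_t)$, $h\ge1$, satisfies a monic scalar linear recurrence of order $pn$. Hence so does $(\gamma_h)_{h\ge J+1}$.

The recurrence depends on $\theta$. However, the difference of two such sequences satisfies a monic recurrence of order $2pn$. If they agree through lag $H$, they agree at all lags.

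By (F2), the joint law of any finitely many values of the spectrum of $y$ is identified. That spectrum is

$$
s_f(\omega)=f(e^{-i\omega})'\,VS_\theta(\omega)V'\,f(e^{i\omega}).
$$

*Step 3: merging frequencies.* Take Hermitian $k\times k$ matrices $C_1,\dots,C_q$, and write $C_j=\sum_{l=1}^k\lambda_{jl}\xi_{jl}\xi_{jl}^*$ with real $\lambda_{jl}$. Choose $qk$ distinct frequencies $\omega_{jl}\in(0,\pi)$. Interpolation at the $2qk$ points $e^{\pm i\omega_{jl}}$ gives a real polynomial $f$ of degree at most $J$ with $f(e^{i\omega_{jl}})=\xi_{jl}$. By Step 2, the law of

$$
\sum_{j,l}\lambda_{jl}s_f(\omega_{jl})=\sum_{j,l}\lambda_{jl}\,\xi_{jl}^*VS_\theta(\omega_{jl})V'\xi_{jl}
$$

is identified.

Now let $\omega_{jl}\to\omega_j$. The coefficients of $f$ may diverge, but its degree stays at most $J$. For every $\theta$, the right side converges to $\sum_j\operatorname{tr}\{C_jVS_\theta(\omega_j)V'\}$. The law of this limit is thus identified for all $C_1,\dots,C_q$. The Cramér–Wold theorem finishes the proof. ∎

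**Proof of Theorem 2.** Condition (3) is the condition of Lemma 2 with $q=p+2$ and $k=n+2$. Let $G$ and $G'$ be populations on $\Theta_n$ with the same data law. If $d\le n+2$, take $V=I$ and use (F3) and (F2). Assume from now on that $d>n+2$.

Fix a set $U$ of $n$ variables. Let $\Theta_U$ contain the parameters whose active variables all lie in $U$. For a linearly independent pair $v=(v_1,v_2)$ in $\mathbb R^{U^c}$, define

$$
V_vX=(X_U,\ v_1'X_{U^c},\ v_2'X_{U^c}).
$$

Let $\mathcal S$ be the set of spectral densities of models (1) in $n+2$ variables whose last two variables are inactive.

Say that $\theta$ *passes* at $(v,\omega_1,\dots,\omega_{p+2})$ if $V_vS_\theta V_v'$ agrees with some member of $\mathcal S$ at these distinct frequencies. The passing set is the projection of a $\sigma$-compact set, so it is Borel.

Every $\theta\in\Theta_U$ passes. By (F3) the matching member of $\mathcal S$ is unique, and its transition matrices determine $B$.

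We claim that a parameter outside $\Theta_U$ passes only on a Lebesgue null set. Suppose $\theta$ passes on a set of positive measure. By Fubini's theorem there is a positive-measure set of $v$ with the following property: for some $\omega_1,\dots,\omega_{p+1}$, passing holds on a positive-measure set of $\omega_{p+2}$. By (F3), the first $p+1$ frequencies fix the member of $\mathcal S$. By analyticity, that member equals $V_vS_\theta V_v'$ at every frequency.

Consequently $X_U$ is a stable VAR($p$). Its lag polynomial $\Psi_U$ does not depend on $v$. With $L$ the lag operator, the process

$$
\big(\Psi_U(L)X_{U,t},\ v_1'X_{U^c,t},\ v_2'X_{U^c,t}\big)
$$

is white noise for a positive-measure set of $v$. Its autocovariances are polynomials in $v$, so it is white noise for every $v$. It follows that $(\Psi_U(L)X_{U,t},X_{U^c,t})$ is white noise. Thus $X$ has the stable lag polynomial $\Psi_U\oplus I$, and $\theta\in\Theta_U$. This proves the claim.

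By Fubini's theorem again, we can fix $v$ and the frequencies so that the passing parameters coincide with $\Theta_U$ up to a $(G+G')$-null set. Lemma 2 and (F2) then give

$$
G(\Theta_U\cap\{B\in\cdot\})=G'(\Theta_U\cap\{B\in\cdot\}).
$$

The finitely many events $\Theta_U$ depend only on $B$ and cover $\Theta_n$. So $B$ has the same law under $G$ and $G'$.

For the lower bound, fix $\Sigma=I$ and let only the first $n$ variables be active. The remaining variables are independent noise. Apply Lemma 1 to the first $n$ variables, with $D_0=pn^2$ and $\tau(x)=x\in\mathbb R^{Tn}$. ∎

**The Cayley operator.** On functions of a symmetric $r\times r$ matrix $\Omega$, define

$$
\partial_{ab}=\frac{1+\delta_{ab}}2\frac{\partial}{\partial\Omega_{ab}},\qquad \mathcal D_r=\det(\partial_{ab}).
$$

For symmetric $C$,

$$
\mathcal D_r\,e^{-\operatorname{tr}(\Omega C)/2}=\det(-C/2)\,e^{-\operatorname{tr}(\Omega C)/2}. \tag{7}
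$$

Let $\mathcal C_r$ be the positive definite cone, and put $\rho(\Omega)=(\det\Omega)^{-(r+1)/2}$.

**Lemma 3.** *For every $\alpha<1$ there is $\psi\in C_c^\infty(\mathcal C_r)$ such that*

$$
\int(\mathcal D_r\psi)_+\,\rho\,d\Omega>\alpha\int|\mathcal D_r\psi|\,\rho\,d\Omega .
$$

*Proof.* Suppose not. Then integration has norm $\kappa<1$ on the subspace $\{\mathcal D_r\psi\}$ of $L^1(\rho\,d\Omega)$. By the Hahn–Banach theorem, the set

$$
\mathcal H=\Big\{h\in L^\infty:\ |h-1|\le\kappa,\ \int h\,\mathcal D_r\psi\,\rho\,d\Omega=0\ \text{for all }\psi\Big\}
$$

is nonempty. It is also convex and weak-* compact.

For invertible $g$, the map $\Omega\mapsto g\Omega g'$ preserves $\rho\,d\Omega$, and

$$
\mathcal D_r[\psi(g\Omega g')]=(\det g)^2(\mathcal D_r\psi)(g\Omega g').
$$

So these maps preserve $\mathcal H$. A solvable group of continuous affine maps of a compact convex set in a locally convex space has a common fixed point (Day, 1961). The lower triangular group is solvable and acts transitively on $\mathcal C_r$. Hence $\mathcal H$ contains a constant, which is at least $1-\kappa>0$. Integration by parts gives $\mathcal D_r\rho=0$.

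However, $\rho$ is proportional to $\int e^{-\operatorname{tr}(\Omega YY')/2}\,dY$, where $Y$ ranges over $r\times(r+1)$ matrices. Since $\det(YY')>0$ almost everywhere, (7) gives $\mathcal D_r\rho\ne0$. This is a contradiction. ∎

**Proof of Theorem 3.**

*Step 1: a submodel.* For $\Omega\in\mathcal C_{T+2}$, let the vectors

$$
Y_t=(X_{1,t},X_{2,t-1},\dots,X_{T+2,t-1})'
$$

be i.i.d. $\mathcal N(0,\Omega^{-1})$. Let any further variables be independent standard white noise. This is a stable model (1). Its only possibly nonzero paths are

$$
(\Phi_1)_{1j}=-\Omega_{1j}/\Omega_{11},\qquad 2\le j\le T+2.
$$

Write $\beta=-\Omega_{12}/\Omega_{11}$ for the path of interest.

Apart from independent noise, the data are a function of $Y_1,\dots,Y_{T+1}$. These have density proportional to

$$
(\det\Omega)^{(T+1)/2}e^{-\operatorname{tr}(\Omega C)/2},\qquad C=\sum_{t=1}^{T+1}Y_tY_t',
$$

and $C$ is singular.

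Let $u$ have compact support in $\mathcal C_{T+2}$, and suppose that the distribution

$$
\nu=(\det\Omega)^{-(T+1)/2}\,\mathcal D_{T+2}u
$$

is a nonzero finite signed measure. By (7), its mixture density vanishes. In particular $\nu$ has total mass zero. Its normalized positive and negative parts are therefore populations with the same data law.

*Step 2: choosing $u$.* Put $E=\{3,\dots,T+2\}$, and take $\psi$ from Lemma 3 with $r=T$. Let $\phi\ge0$ be a nonzero smooth function of $(\Omega_{11},\Omega_{22},\Omega_{1E},\Omega_{2E})$, supported near $(1,1,0,0)$. Let $\zeta$ be smooth, supported in $(-\tfrac12,\tfrac12)$, and equal to one on $[-\tfrac14,\tfrac14]$.

For $0<\epsilon<\tfrac14$, set

$$
\chi(\beta)=\zeta(\beta)\max\{-\epsilon,\min(\beta,\epsilon)\},\qquad u=\chi(\beta)\,\phi\,\psi(\Omega_{EE}).
$$

If the support of $\phi$ is small enough, $u$ is supported in a compact subset of $\mathcal C_{T+2}$ that does not depend on $\epsilon$.

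Both $\chi$ and $\chi'$ have $L^1$ norm $O(\epsilon)$. Moreover, $\chi''$ equals $\delta_{-\epsilon}-\delta_\epsilon$ plus a function of $L^1$ norm $O(\epsilon)$.

Only $\partial_{11}$, $\partial_{12}$ and $\partial_{21}$ act on $\beta$. A term of the determinant contains at most one of them, unless it contains the pair $\partial_{12}\partial_{21}$. The terms with that pair sum to $-\partial_{12}\partial_{21}\mathcal D_T$, where $\mathcal D_T$ acts on $\Omega_{EE}$. Consequently,

$$
\mathcal D_{T+2}u=-\frac{\chi''(\beta)}{4\Omega_{11}^2}\,\phi\,\mathcal D_T\psi+g_1\chi'(\beta)+g_0\chi(\beta),
$$

with smooth $g_0,g_1$ that do not depend on $\epsilon$.

Replace the coordinate $\Omega_{12}$ by $\beta$, which introduces the Jacobian $\Omega_{11}$. We obtain

$$
\nu=\delta_\epsilon\otimes\sigma_\epsilon-\delta_{-\epsilon}\otimes\sigma_{-\epsilon}+\nu_0. \tag{8}
$$

Here $\nu_0$ is absolutely continuous with total variation $O(\epsilon)$. The signed measure $\sigma_\beta$ on the remaining coordinates has density

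$$
\frac{(\det\Omega)^{-(T+1)/2}}{4\Omega_{11}}\,\phi\,\mathcal D_T\psi .
$$

*Step 3: the majorities.* At $\beta=0$, both $\Omega_{11}$ and $\det\Omega/\det\Omega_{EE}$ tend to one, uniformly on the support of $\phi\psi$, as the support of $\phi$ shrinks. By Lemma 3 we can therefore fix $\phi$ so that $\|\sigma_0^+\|>\alpha\|\sigma_0\|$, where $\|\cdot\|$ is total variation.

Now let $\epsilon\to0$, so that $\sigma_{\pm\epsilon}\to\sigma_0$ in total variation. The three terms in (8) are mutually singular. Thus $\nu^+$ and $\nu^-$ both have total mass tending to $\|\sigma_0\|$, while

$$
\nu^+\{\beta=\epsilon\}\to\|\sigma_0^+\|,\qquad \nu^-\{\beta=-\epsilon\}\to\|\sigma_0^+\|.
$$

For small $\epsilon$, the normalized parts prove the theorem with $\mu=\epsilon$. Multiplying the first variable by a constant gives any $\mu>0$.

For the last statement, place the $T$ auxiliary predictors at uniformly random positions among variables $3,\dots,d$, independently for each subject. The two data laws remain equal. Each other path is then nonzero with probability at most $T/(d-2)\le1-\alpha$. ∎

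**Proof of Corollary 2.** The populations on $\Theta_0$ form a weakly compact set, on which $H\mapsto P_H^T$ is continuous. The empirical law converges to $P_G^T$ almost surely. By the minimizing property, so does $P^T_{\widehat G_K}$. Every limit point of $\widehat G_K$ therefore has the data law $P_G^T$. Theorems 1 and 2 give the stated weak convergence.

The convex criteria in (4) then converge locally uniformly, and their minimizers lie in a fixed compact interval. This gives the third statement.

Finally,

$$
F_H(x)=\frac{\int\mathbb E_\theta[X_{T+h}\mid x]\,p_\theta(x)\,dH}{\int p_\theta(x)\,dH}
$$

is continuous in $H$ for each $x$. It is bounded by a constant times $\|x\|$, uniformly over populations on $\Theta_0$. Dominated convergence gives the forecasting statement. ∎

## References

Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *Journal of Mathematical Analysis and Applications*, 12, 115–121.

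Botosaru, I., & Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Cox, D., Little, J., & O'Shea, D. (2015). *Ideals, Varieties, and Algorithms* (4th ed.). Springer.

Day, M. M. (1961). Fixed-point theorems for compact convex sets. *Illinois Journal of Mathematics*, 5, 585–590.

Fan, Z., Zhang, X., Li, G., & Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Fisher, Z. F., Kim, Y., Fredrickson, B. L., & Pipiras, V. (2022). Penalized estimation and forecasting of multiple subject intensive longitudinal data. *Psychometrika*, 87. arXiv:2007.05052.

Gårding, L. (1947). The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals. *Annals of Mathematics*, 48, 785–826.

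Gross, S. M., & Tibshirani, R. (2016). Data shared lasso: A novel tool to discover uplift. *Computational Statistics & Data Analysis*, 101, 226–235.

Hecht, M., & Zitzmann, S. (2021). Sample size recommendations for continuous-time models: Compensating shorter time series with larger numbers of persons and vice versa. *Structural Equation Modeling*, 28, 229–236.

Kim, Y., Fisher, Z. F., & Pipiras, V. (2025). Joint modeling and inference of multiple-subject high-dimensional sparse vector autoregressive models. arXiv:2510.14044.

Ollier, E., & Viallon, V. (2017). Regression modelling on stratified data with the lasso. *Biometrika*, 104, 83–96.

Pesaran, M. H., & Yang, L. (2024). Heterogeneous autoregressions in short T panel data models. *Journal of Applied Econometrics*, 39. arXiv:2306.05299.

Schultzberg, M., & Muthén, B. (2018). Number of subjects and time points needed for multilevel time-series analysis: A simulation study of dynamic structural equation modeling. *Structural Equation Modeling*, 25, 495–515.

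Song, M., Lee, S., & Ng, S. (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

Tang, X., & Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.

Vandermeulen, R. A., & Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2704–2733.

Wolfowitz, J. (1957). The minimum distance method. *Annals of Mathematical Statistics*, 28, 75–88.

Zeilberger, D. (1990). A holonomic systems approach to special functions identities. *Journal of Computational and Applied Mathematics*, 32, 321–368.
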